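\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\def\SM{{\mathcal S}}
\def\AM{{\mathcal A}}
\def\RM{{\mathcal R}}
\def\TM{{\mathcal T}}
\def\EB{{\mathbb E}}
\def\FB{{\mathbb F}}
\def\eps{\varepsilon}

\title{Optimal Federated Control in Markov Decision Processes\\ via Hand-off Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated control, several agents learn a discounted Markov Decision Process while each can sample only its own region of the state space. Known communication bounds depend on the largest probability of leaving a region, and known sample bounds are suboptimal in the horizon $H$. We show that communication can be charged to a single good policy. The hand-off number of a policy is the discounted number of agents that must take turns to follow its trajectory. In $O(\lambda\log(H/\eps))$ rounds, our protocol FedQ-Relay learns a policy that is, up to $\eps$, as good as every policy with hand-off number at most $\lambda$. This number never exceeds the leakage factor of earlier bounds, and it can be constant when that factor is $H$. For small $\eps$, the sample budgets of the agents are minimax optimal up to a logarithmic factor, for every arrangement of regions. We also prove that the number of rounds is optimal up to a constant among arbitrary protocols that meet explicit bandwidth limits.
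\end{abstract}

\section{Introduction}
A large control problem is often divided among devices that each observe part of it and cannot pool their raw data. Jin, Peng, Zhang and Zhang \cite{fedq} formalized this as \emph{federated control}. There are $N$ agents and one Markov Decision Process (MDP) with states $\SM$, actions $\AM$ and horizon $H=1/(1-\gamma)$. The $k$-th agent samples transitions only from a region $\SM_k\subseteq\SM$, and regions may overlap arbitrarily.

Their protocol FedQ alternates between solving local MDPs and averaging Q functions. Let $p_{\max}$ be the largest one-step probability of leaving a region, and let $N_{\min}$ be the least number of agents covering a state. Theorems 5.1 and 5.2 of \cite{fedq} give two ways to obtain an $\eps$-accurate Q function. With an optimal local solver, FedQ-X takes $\tilde O(1+p_{\max}H)$ rounds and $\tilde O((1+p_{\max}H)^3|\SM_k||\AM|H^3/\eps^2)$ samples at agent $k$. FedQ-SynQ takes $\tilde O(H\max\{H,N_{\min}\})$ rounds and $\tilde O(|\SM_k||\AM|H^5/(N_{\min}\eps^2))$ samples.

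Sharper rates are known when all agents see all states. Improving on \cite{woo}, Salgia and Chi \cite{salgia} obtained $\tilde O(|\SM||\AM|H^3/(N\eps^2))$ samples per agent in $\tilde O(H)$ rounds. They also showed that Q-learning with periodic averaging needs $\tilde\Omega(H)$ rounds for any speedup. The recent robust method of \cite{maity} likewise uses $\tilde O(H)$ rounds. For partitioned states, \cite{shihab} bounds the rounds from below by graph distance when machines talk only to their neighbors, an obstacle that a server removes. We know of no published bound for federated control that combines optimal samples with rounds adapted to the regions.

The parameter $p_{\max}$ is itself pessimistic. It equals $1$ as soon as one action at one boundary state leaves a region with certainty, even if no good policy takes that action. It also gives no credit for wide overlaps. We replace it with the \emph{hand-off number} $\kappa(\pi)$ of one policy $\pi$, which need not be known. The difficulty is that the iteration need no longer contract quickly, since other policies may cross boundaries at every step. We therefore compare the iterates with a barrier built from $\pi$ alone, and show that the barrier rises by a fixed amount in each iteration despite sampling noise.

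Several ingredients come from earlier work. Taking the best subdomain value on overlaps is standard in domain decomposition for Bellman equations \cite{camilli,cacace}. That long options accelerate value iteration from a pessimistic start was shown in \cite{mann}. We use the monotone variance reduction of \cite{sidford}, the capped increments and recursive estimates of \cite{truncated}, the reduced discount of \cite{reuse}, and the absorbing-state argument of \cite{agarwal}.

Our contributions are as follows.
\begin{itemize}
\item We define $\kappa(\pi)$ and show that it is at most $1+\gamma p_{\max}H$. Up to a logarithmic factor, it counts the pieces into which a trajectory must be cut so that each piece fits in a region.
\item We give a protocol that competes with all policies satisfying $\kappa(\pi)\le\lambda$ in $O(\lambda\log(H/\eps))$ rounds (Theorem~\ref{thm:main}). Its leading sample term is at most $\tilde O(|\SM_k||\AM|H^3/(N_{\min}\eps^2))$. It guarantees the value of the returned policy as well as the accuracy of the Q function.
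\item We show that the leading sample term is optimal for every family of regions (Theorem~\ref{thm:samples}), and that the number of rounds is optimal under bandwidth limits (Theorem~\ref{thm:rounds}).
\end{itemize}

\section{Preliminaries}
This section fixes notation and recalls the concentration bounds that we use.

\subsection{Control in Markov Decision Processes}
We consider a finite MDP $\langle\SM,\AM,\RM,P,\gamma\rangle$ with known rewards in $[0,1]$, unknown transitions and $\gamma\in(0,1)$. Policies are deterministic and stationary. The value and Q functions of $\pi$ are $V^\pi$ and $Q^\pi$, and the optimal ones are $V^\star$ and $Q^\star$.

For a function $V$ on $\SM$, let $(PV)(s,a)$ and $\sigma_V(s,a)$ be the mean and standard deviation of $V(s')$ under $s'\sim P(\cdot|s,a)$. A superscript $\pi$ on $P$, $\sigma_V$ or a reward function sets $a=\pi(s)$. Inequalities between functions are entrywise. Recall that
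\begin{equation}\label{eq:cert}
V\le\RM^\pi+\gamma P^\pi V\quad\Longrightarrow\quad V\le V^\pi .
\end{equation}
We say that $\pi$ \emph{certifies} $V$ when the left inequality holds.

\subsection{Sampling from a Generative Model}
A sample at $(s,a)$ is an independent draw from $P(\cdot|s,a)$. Fix $0\le V\le H$ and a sample size of at least $n\ge2$. Let $\bar V$ and $\hat\sigma^2$ be the sample mean and unbiased sample variance of $V$ at $(s,a)$, and put $\alpha=\sqrt{2\iota/(n-1)}$. Bernstein's inequality and \cite[Theorem 10]{maurer} give, with probability at least $1-4e^{-\iota}$,
\begin{equation}\label{eq:bern}
|\bar V-PV|\le\alpha\sigma_V+H\alpha^2/3,\qquad |\hat\sigma-\sigma_V|\le H\alpha .
\end{equation}

\section{Federated Control in MDPs}
This section states the model of \cite{fedq} and then defines the quantity that governs its communication cost.

\subsection{Problem Formulation}
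The regions $\SM_1,\dots,\SM_N$ are known and cover $\SM$. Agent $k$ can draw samples on $\SM_k\times\AM$. In one \emph{round}, every agent uploads a message and the server broadcasts a reply. At the end, each agent reports the output on its own region. Write $I(s)=\{k:s\in\SM_k\}$, and let $N_{\min}$ and $N_{\max}$ be the extreme values of $|I(s)|$. The maximum leakage probability and the contraction factor of FedQ are
\[
p_{\max}=\max_k\max_{s\in\SM_k,\,a}P(\SM\setminus\SM_k|s,a),\qquad
\gamma_{\rm fed}=\frac{\gamma p_{\max}}{1-\gamma+\gamma p_{\max}} .
\]

An \emph{allocation} consists of weights $w_k(s)\ge0$ that vanish for $s\notin\SM_k$ and satisfy $\sum_kw_k(s)=1$. The \emph{workload} of agent $k$ is $x_k=\sum_sw_k(s)$. Workloads sum to $|\SM|$. Sharing each state equally gives $x_k\le|\SM_k|/N_{\min}$.

\subsection{Hand-off Numbers in Federated Control}
Suppose the agents follow a trajectory of $\pi$ as a relay. An agent covering the current state takes charge until the trajectory leaves its region, and then another is chosen. Let $\tau_k=\min\{t\ge1:s_t\notin\SM_k\}$, with $\gamma^\infty=0$. The least expected discounted number of legs solves
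\begin{equation}\label{eq:phi}
\phi^\pi(s)=1+\min_{k\in I(s)}\EB^\pi_s\big[\gamma^{\tau_k}\phi^\pi(s_{\tau_k})\big].
\end{equation}
The right side is a $\gamma$-contraction in $\phi^\pi$, so the solution is unique. The \emph{hand-off number} of $\pi$ is
\[
\kappa(\pi)=\max_s\phi^\pi(s).
\]

There is also a description in hindsight. Stop the trajectory at an independent time $\theta$ with $\Pr(\theta\ge t)=\gamma^t$. Cut $s_0,\dots,s_\theta$ into as few consecutive blocks as possible so that each block lies in one region. Let $\chi(\pi)$ be the expected number of blocks, maximized over $s_0$.

\begin{lem}[Properties of hand-off numbers]\label{lem:kappa}
For every policy $\pi$:
\begin{enumerate}
\item[(i)] $\kappa(\pi)\le1/(1-\gamma_{\rm fed})=1+\gamma p_{\max}H\le H$;
\item[(ii)] if from each $s$ some $k\in I(s)$ has $\tau_k\ge d$ almost surely, then $\kappa(\pi)\le1+H/d$;
\item[(iii)] $\chi(\pi)\le\kappa(\pi)\le(1+\ln N_{\max})\chi(\pi)$.
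\end{enumerate}
\end{lem}

\noindent\textit{\textbf{Remark}} 1: Divide a grid with deterministic moves into $N\ge2$ strips. Then $p_{\max}=1$, and (i) gives only $H$. A policy that never returns to a strip it has left has $\kappa(\pi)\le N$, whatever the horizon. Part (ii) shows how overlaps help policies that do return.

\section{FedQ-Relay: A Relay Protocol}
This section describes the local problems first and the full protocol second. The inputs are an accuracy $\eps\in(0,H]$, a confidence $\delta\in(0,1)$, an integer $1\le\lambda\le\lceil H\rceil$ and an allocation. Set
\begin{gather*}
J=\lceil\log_2(2H/\eps)\rceil,\qquad T=20\lambda,\qquad h=\lceil H/\lambda\rceil,\qquad\beta=1-1/h,\\
\iota=\ln(8N|\SM||\AM|JTh/\delta),\qquad m=\lceil h^2\iota\rceil .
\end{gather*}
Note that $H\le\lambda h\le3H$. There are $J$ epochs of $T$ iterations each. Epoch $j=0,\dots,J-1$ uses
\[
\Delta=2^{-j}H,\qquad c=\frac\Delta T,\qquad\omega=\frac ch,\qquad
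n=1+\Big\lceil2^{11}\iota\Big(\frac{H^3}{\Delta^2}+H^2\Big)\Big\rceil,
\]
so that
\begin{equation}\label{eq:alpha}
\alpha:=\sqrt{2\iota/(n-1)}\le\tfrac1{32}\min\{\Delta H^{-3/2},H^{-1}\}.
\end{equation}

\subsection{Capped Local Markov Decision Processes}
At iteration $t$ the agents share a value function $V_t$ and an estimate $Z_t$ of $PV_t$. Agent $k$ computes how far it can raise $V_t$ without help. It draws $m$ fresh samples at each pair in $\SM_k\times\AM$ and forms their empirical kernel $\hat P_{t,k}$. For an increment $D\in\{0,\omega,\dots,h\omega\}^{\SM}$, it defines
\begin{align*}
Q^D_{t,k}&=\RM+\gamma Z_t+\gamma\beta\hat P_{t,k}D-2\omega\qquad\text{on }\SM_k\times\AM,\\
\TM_{t,k}(D)(s)&=\begin{cases}\operatorname{cut}\big(\max_aQ^D_{t,k}(s,a)-V_t(s)\big)&s\in\SM_k,\\0&s\notin\SM_k,\end{cases}
\end{align*}
where $\operatorname{cut}(x)=\min\{c,\max\{0,\omega\lfloor x/\omega\rfloor\}\}$. This operator is monotone on a finite lattice. Iterating it from $0$ therefore reaches its least fixed point $D_{t,k}$ within $h|\SM_k|$ steps. We write $Q_{t,k}$ for $Q^D_{t,k}$ at $D=D_{t,k}$.

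The factor $\beta$ limits a leg to about $h$ steps, so a coarse local model suffices. The cap $c$ makes $PV_t$ cheap to track.

\subsection{The Relay Protocol}
In a \emph{pooled batch of size $n'$}, agent $k$ draws $\lceil w_k(s)n'\rceil$ fresh samples at each $(s,a)\in\SM_k\times\AM$. The agents obtain the sample mean and variance of a shared function over this batch in one round, by uploading sums and sums of squares. Algorithm~\ref{alg} gives the protocol.

\begin{algorithm}[!htb]
\caption{FedQ-Relay}\label{alg}
\begin{algorithmic}
\STATE Set $\hat V\leftarrow0$ and let $\hat\pi$ be any policy.
\FOR{$j=0$ {\bf to} $J-1$}
\STATE $V_0\leftarrow\hat V$. Compute its mean $\bar V$ and variance $\hat\sigma^2$ on a pooled batch of size $n$.
\STATE $Z_0\leftarrow\bar V-\alpha\hat\sigma-2H\alpha^2$.
\FOR{$t=0$ {\bf to} $T-1$}
\STATE Each agent $k$ computes $D_{t,k}$ and uploads it with the greedy actions of $Q_{t,k}$.
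\STATE $D_t\leftarrow\max_kD_{t,k}$ and $V_{t+1}\leftarrow V_t+D_t$.
\STATE Where $D_t(s)>0$, set $\hat\pi(s)$ to the action of an agent attaining the maximum.
\STATE $Z_{t+1}\leftarrow Z_t+{}$(mean of $D_t$ on a pooled batch of size $Tm$).
\ENDFOR
\STATE $\hat V\leftarrow V_T$ and $\hat Q\leftarrow\RM+\gamma Z_T$.
\ENDFOR
\STATE {\bf return} $\hat V,\hat Q,\hat\pi$.
\end{algorithmic}
\end{algorithm}

The empirical kernels stay with their owners. All uploaded values are integer multiples of $\omega$ or $\omega^2$, because $\omega$ halves between epochs. An upload therefore has $\tilde O(|\SM_k||\AM|)$ bits. Pooling needs no message at a state with a single owner, so for disjoint regions an upload has $\tilde O(|\SM_k|)$ bits.

\section{Analysis of FedQ-Relay}
This section studies one epoch, derives the complexity of the protocol, and gives the lower bounds. All proofs are in Appendices \ref{app:kappa}--\ref{app:lower}.

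\subsection{Convergence of FedQ-Relay}
Within an epoch, let $\tilde\RM=\RM-\gamma(PV_0-Z_0)$. The first lemma says that all agents effectively work with the true transitions and this common pessimistic reward.

\begin{lem}[Accuracy of an epoch]\label{lem:acc}
Suppose $0\le V_0\le H$. Given the earlier epochs, with probability at least $1-\delta/J$ the following hold for all $t$ and $k$:
\begin{gather}
0\le PV_0-Z_0\le2\alpha\sigma_{V_0}+4H\alpha^2,\label{eq:a1}\\
|Z_t-Z_0-P(V_t-V_0)|\le\omega,\label{eq:a2}\\
-4\omega\le Q_{t,k}-\tilde\RM-\gamma P(V_t+\beta D_{t,k})\le0\quad\text{on }\SM_k\times\AM.\label{eq:a3}
\end{gather}
\end{lem}

We call such an epoch \emph{accurate}. In an accurate epoch, taking the maximum over agents never overestimates, and the deficit to every policy with few hand-offs is halved.

\begin{lem}[Certification]\label{lem:safe}
In an accurate epoch, if the initial $\hat\pi$ certifies $V_0$, then the final $\hat\pi$ certifies $V_T$.
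\end{lem}

\begin{lem}[Progress]\label{lem:prog}
In an accurate epoch, every policy $\pi$ with $\kappa(\pi)\le\lambda$ and $V_0\ge V^\pi-\Delta$ satisfies $V_T\ge V^\pi-\Delta/2$.
\end{lem}

\subsection{Sample and Communication Complexity of FedQ-Relay}

\begin{thm}[Complexity of FedQ-Relay]\label{thm:main}
For every federated control problem and all inputs as above, FedQ-Relay uses at most $41\lambda\lceil\log_2(2H/\eps)\rceil$ rounds, and agent $k$ draws
\begin{equation}\label{eq:samples}
O\left(\iota|\AM|\left[\frac{x_kH^3}{\eps^2}+JH^2\Big(x_k+\frac{|\SM_k|}\lambda\Big)\right]\right)
\end{equation}
samples. With probability at least $1-\delta$, simultaneously for all $\pi$ with $\kappa(\pi)\le\lambda$,
\[
V^\pi-\eps\le\hat V\le V^{\hat\pi},\qquad Q^\pi-\eps\le\hat Q\le Q^\star+\eps .
\]
In particular, if some optimal policy has hand-off number at most $\lambda$, then $\hat\pi$ is $\eps$-optimal and $\|\hat Q-Q^\star\|_\infty\le\eps$. This is always the case for $\lambda=\lceil1+\gamma p_{\max}H\rceil$.
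\end{thm}

\noindent\textit{\textbf{Remark}} 2: Take $\lambda=\lceil1+\gamma p_{\max}H\rceil$ and share states equally. For $\eps\le\sqrt H$, the bound \eqref{eq:samples} is $\tilde O(|\SM_k||\AM|H^3/\eps^2)$. This removes the factor $(1+p_{\max}H)^3$ from FedQ-X at the same order of rounds. If also $\eps^2\le\lambda H/N_{\min}$, the bound is $\tilde O(|\SM_k||\AM|H^3/(N_{\min}\eps^2))$. Up to logarithms, this improves FedQ-SynQ by $H^2$ in samples and by at least $\max\{H,N_{\min}\}$ in rounds.

\medskip\noindent\textit{\textbf{Remark}} 3: Averaging cannot achieve the dependence on $\kappa$. Let two states alternate deterministically with reward $1$. One agent covers both, and each state is the whole region of $\lceil H\rceil-1$ further agents. Then $\kappa=1$. Yet FedQ, started from $0$ with exact local solvers, multiplies its error by $\gamma(1-1/\lceil H\rceil)$ per round, so it needs $\Omega(H)$ rounds to halve it. Similarly, the lower bound of \cite{salgia} concerns averaged Q-learning and does not apply to FedQ-Relay.

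\medskip\noindent\textit{\textbf{Remark}} 4: The value of $\lambda$ need not be fixed in advance. Run the protocol with $\lambda=1,2,4,\dots,\lceil H\rceil$, dividing $\delta$ among the runs. For every $\pi$, the latest output competes with $\pi$ from round $O(\kappa(\pi)J)$ onward. Up to logarithms, the total sample cost is \eqref{eq:samples} with $\lambda=1$.

\subsection{Optimality of FedQ-Relay}
As the allocation varies, the leading term of \eqref{eq:samples} describes all achievable vectors of sample budgets, up to a logarithmic factor.

\begin{thm}[Lower bound on samples]\label{thm:samples}
Fix any regions with $|\SM|\ge2$, and let $H\ge2$, $\eps\le H/34$ and $\delta\le1/4$. Suppose an algorithm with unlimited communication returns an $\eps$-accurate Q function with probability at least $1-\delta$ on every MDP with $p_{\max}\le1/H$. Suppose also that agent $k$ draws at most $b_k$ samples in expectation on each such MDP. Then, for a universal $c_0>0$, some allocation satisfies
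\[
b_k\ge c_0\,x_k|\AM|H^3\eps^{-2}\ln(1/\delta)\qquad\text{for all }k .
\]
\end{thm}

The next bound allows arbitrary messages, shared randomness, unlimited computation and exact knowledge of the local transitions.

\begin{thm}[Lower bound on rounds]\label{thm:rounds}
Let $p\in(0,1]$ and $\rho=\gamma p/(1-\gamma+\gamma p)$. Suppose $L=\lfloor\ln(H/(8\eps))/\ln(1/\rho)\rfloor\ge3$. Consider either of the following settings, where $H_0$ is a universal constant:
\begin{enumerate}
\item[(a)] uploads have at most $(|\SM||\AM|)^{1-\eta}$ bits, for a fixed $\eta\in(0,1)$;
\item[(b)] uploads have at most $H^{1/10}|\SM||\AM|$ bits, with $H\ge H_0$ and $L\le H^{1/10}$.
\end{enumerate}
There is a family of problems with two disjoint regions and $p_{\max}=p$ on which every protocol returning an $\eps$-accurate Q function with probability at least $2/3$ needs at least $L-2$ rounds.
\end{thm}

\noindent\textit{\textbf{Remark}} 5: For an integer $2\le\lambda\le H$, choose $p$ with $1+\gamma pH=\lambda$. Every policy then has $\kappa\le\lambda$, and $L-2\ge(\lambda-1)\ln(H/(8\eps))-3$. This matches Theorem~\ref{thm:main} up to a constant once $\eps/H$ is small enough. In (a), $|\AM|$ can exceed any power of $|\SM|$, so the uploads of FedQ-Relay are within the limit. Setting (b) permits entire Q tables.

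\section{Conclusion}
The communication needed for federated control is bounded by the hand-offs of one good policy, and this bound is compatible with an optimal leading sample term for any arrangement of regions. Two questions remain. We do not know whether the term of order $H^2$ in \eqref{eq:samples} is necessary; it matters for coarse accuracy or very large overlap. Also, our lower bound for entire Q tables covers only $L\le H^{1/10}$, and we make no claim of optimality at that bandwidth beyond this range.

\appendix
\section{Properties of Hand-off Numbers}\label{app:kappa}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
(i) Let $x=\max_{s\in\SM_k}\EB^\pi_s\gamma^{\tau_k}\le1$. Conditioning on the first step gives $x\le\gamma(p_{\max}+(1-p_{\max})x)$, so $x\le\gamma_{\rm fed}$. Equation \eqref{eq:phi} then gives $\kappa\le1+\gamma_{\rm fed}\kappa$.

(ii) Here \eqref{eq:phi} gives $\kappa\le1+\gamma^d\kappa$, and $\gamma^{-d}\ge1+d/H$.

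(iii) If the legs of a relay start at times $0=t_0<t_1<\cdots$, the expected number started by time $\theta$ is $\EB\sum_i\gamma^{t_i}$. Iterating \eqref{eq:phi} shows that this is at least $\phi^\pi(s_0)$ whenever agents are chosen using only the past and independent randomness. Equality holds for the minimizing choices. The legs form a valid cutting, so $\chi\le\kappa$.

For the other inequality we use the random marking idea of \cite{bls}. Cut the trajectory greedily into maximal blocks, which minimizes their number. Let $A_t$ be the set of agents whose regions contain the current block up to time $t$. Rank all agents uniformly at random, and put the best-ranked member of $A_t$ in charge. The agent in charge changes exactly when its region is left, so this is a relay of the kind just described.

Fix the trajectory and one block. The sets $A_t$ decrease during the block. List the at most $N_{\max}$ members of the first set so that every later set is a prefix. The $i$-th member can be in charge only if it outranks the preceding $i-1$, which has probability $1/i$. The block thus contains at most $1+\ln N_{\max}$ legs in expectation.
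\end{proof}

\section{Complexity of FedQ-Relay}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
Inequality \eqref{eq:a1} follows from \eqref{eq:bern} and the definition of $Z_0$. It fails at a given pair with probability at most $4e^{-\iota}$.

\paragraph{Tracking $PV_t$:} At a given pair, $Z_t-Z_0-P(V_t-V_0)$ is a sum of at most $T$ martingale differences. Each is conditionally the centered mean of at least $Tm$ independent variables in $[0,c]$, so it is sub-Gaussian with variance proxy $c^2/(4Tm)$. Hence \eqref{eq:a2} fails for a given pair and $t$ with probability at most $2e^{-2m/h^2}\le2e^{-\iota}$.

\paragraph{The local models:} Fix $t$, $k$ and $(s,a)\in\SM_k\times\AM$, and condition on everything before iteration $t$. Write $\TM=\TM_{t,k}$ and $D=D_{t,k}$. For each grid value $x\in\{0,\omega,\dots,h\omega\}$, replace coordinate $s$ of $\TM$ by the constant $x$, and let $D^x$ be the least fixed point of the resulting operator. It is independent of the samples at $s$. By Hoeffding's inequality, with probability at least $1-2(h+1)e^{-\iota}$,
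\begin{equation}\label{eq:loo}
|(\hat P_{t,k}D^x-PD^x)(s,a)|\le\omega\qquad\text{for all }x .
\end{equation}
Now take $x=D(s)$. Then $D$ is a fixed point of the modified operator, so $D^x\le D$. The function $\TM(D^x)$ agrees with $D^x$ off $s$, and $\TM(D^x)(s)\le\TM(D)(s)=x$. Thus $\TM(D^x)\le D^x$, and the iterates of $\TM$ from $0$ stay below $D^x$. It follows that $D=D^x$, so \eqref{eq:loo} holds for $D$.

By \eqref{eq:a2}, $\RM+\gamma Z_t$ is within $\omega$ of $\tilde\RM+\gamma PV_t$. Together with \eqref{eq:loo} and the offset $-2\omega$ in $Q_{t,k}$, this gives \eqref{eq:a3}. The total failure probability is at most
\[
|\SM||\AM|\big(4+2T+2(h+1)TN\big)e^{-\iota}\le\delta/J.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
We use induction on $t$. If $D_t(s)=0$, the value and the action at $s$ are unchanged, and the certifying inequality at $s$ persists because $V_{t+1}\ge V_t$. Otherwise, let $k$ and $a$ be the selected agent and action. Since $\operatorname{cut}(x)\le x$ whenever $\operatorname{cut}(x)>0$, we have
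\[
V_{t+1}(s)\le Q_{t,k}(s,a)\le\big(\tilde\RM+\gamma P(V_t+\beta D_{t,k})\big)(s,a)\le(\RM+\gamma PV_{t+1})(s,a).
\]
The second step is \eqref{eq:a3}. The third uses $\beta D_{t,k}\le D_t$ and $\tilde\RM\le\RM$, which follows from \eqref{eq:a1}.
\end{proof}

The policy in Lemma~\ref{lem:prog} need not be nearly optimal. Thus $V_0$ may exceed $V^\pi$ by a large amount and have a much larger variance. The next lemma shows that this surplus pays for the extra pessimism it causes.

\begin{lem}[Comparison function]\label{lem:u}
In an accurate epoch with $V_0\ge V^\pi-\Delta$, there is a function $u$ such that $V^\pi-\Delta/8\le u\le V_0+\Delta$ and
\begin{equation}\label{eq:u}
u(s)\le(\tilde\RM^\pi+\gamma P^\pi u)(s)\qquad\text{whenever }u(s)>V_0(s).
\end{equation}
\end{lem}

\begin{proof}
We first recall the total variance bound of \cite{azar}. Put $V=V^\pi$ and $F=2HV-V^2\in[0,H^2]$. Since $V-\gamma P^\pi V\ge0$, we have $V^2-(\gamma P^\pi V)^2\le2H(V-\gamma P^\pi V)$. Therefore
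\[
\gamma(\sigma^\pi_V)^2\le\gamma P^\pi(V^2)-(\gamma P^\pi V)^2\le F-\gamma P^\pi F .
\]
Applying $(I-\gamma P^\pi)^{-1}$ and then Cauchy--Schwarz gives $(I-\gamma P^\pi)^{-1}\gamma\sigma^\pi_V\le H^{3/2}$.

Define $g=2\alpha\sigma_V+\alpha\Delta+5H\alpha^2$ and $y=(I-\gamma P^\pi)^{-1}\gamma g^\pi$. By \eqref{eq:alpha},
\[
0\le y\le2\alpha H^{3/2}+\alpha H\Delta+5H^2\alpha^2\le\Big(\frac1{16}+\frac1{32}+\frac5{1024}\Big)\Delta\le\frac\Delta8 .
\]
Let $B=(V_0-V)_+$ and $u=V+B-y=\max\{V,V_0\}-y$. The two bounds on $u$ follow.

To prove \eqref{eq:u}, write $V_0=V+B-(V-V_0)_+$. Here $0\le B\le H$ and $0\le(V-V_0)_+\le\Delta$, so $\sigma_{V_0}\le\sigma_V+\sqrt{H\,PB}+\Delta/2$. Since $2\alpha\sqrt{H\,PB}\le PB+H\alpha^2$, inequality \eqref{eq:a1} yields
\[
PV_0-Z_0\le PB+g .
\]
If $u(s)>V_0(s)$, then $B(s)=0$. At such a state,
\[
u=V-y=\RM^\pi+\gamma P^\pi u-\gamma(P^\pi B+g^\pi)\le\tilde\RM^\pi+\gamma P^\pi u.\qedhere
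\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prog}]
Take $u$ from Lemma~\ref{lem:u} and write $\phi=\phi^\pi$. We claim that, for every constant $b\ge6\lambda c$,
\begin{equation}\label{eq:step}
V_t\ge u-c\phi-b\quad\Longrightarrow\quad V_{t+1}\ge u-c\phi-b+c .
\end{equation}

\paragraph{One agent:} Fix $k$ and put $D=D_{t,k}$. Let $\psi_k(s)=\EB^\pi_s[\gamma^{\tau_k}\phi(s_{\tau_k})]$ on $\SM_k$, and let $\psi_k=\phi$ elsewhere. On $\SM_k$ we have $\psi_k=\gamma P^\pi\psi_k$ and $\phi\le1+\psi_k$. Define
\[
X=u-c\psi_k-b-V_t .
\]
The hypothesis of \eqref{eq:step} gives $X\le c(\phi-\psi_k)$. Hence $X\le c$ on $\SM_k$ and $X\le0$ elsewhere.

We show that $D\ge X$. Suppose instead that $e=\max(X-D)>0$, attained at $s$. Then $0\le D(s)<X(s)$, so $s\in\SM_k$, $D(s)<c$ and $u(s)>V_t(s)\ge V_0(s)$. As the cap is inactive at $s$, we have $D(s)\ge Q_{t,k}(s,\pi(s))-V_t(s)-\omega$. Also, $\beta D\ge D-\omega\ge X-e-\omega$ everywhere. Using \eqref{eq:a3} and then \eqref{eq:u}, we obtain at $s$
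\begin{align*}
D&\ge\tilde\RM^\pi+\gamma P^\pi(V_t+\beta D)-V_t-5\omega\\
&\ge\tilde\RM^\pi+\gamma P^\pi(u-c\psi_k-b)-V_t-\gamma e-6\omega\\
&\ge X+b/H-6\omega-\gamma e .
\end{align*}
Since $b\ge6\lambda h\omega\ge6H\omega$, this gives $e\le\gamma e$, a contradiction.

\paragraph{Aggregation:} We have shown that $V_{t+1}(s)\ge u(s)-c\psi_k(s)-b$ for every $k\in I(s)$. By \eqref{eq:phi}, the least of these values $\psi_k(s)$ is $\phi(s)-1$. This proves \eqref{eq:step}.

\paragraph{Iteration:} Initially $V_0\ge u-\Delta$. Induction with \eqref{eq:step} gives
\[
V_t\ge u-c\phi-\max\{\Delta-tc,\,6\lambda c\}.
\]
Since $Tc=\Delta$ and $\phi\le\lambda$, we conclude that
\[
V_T\ge u-7\lambda c\ge V^\pi-\frac\Delta8-\frac{7\Delta}{20}\ge V^\pi-\frac\Delta2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every policy certifies $\hat V=0$. By Lemma~\ref{lem:safe} and \eqref{eq:cert}, $0\le\hat V\le V^{\hat\pi}\le H$ as long as all epochs so far are accurate. Lemma~\ref{lem:acc} then shows that all $J$ epochs are accurate with probability at least $1-\delta$. This event does not depend on $\pi$.

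On this event, let $\kappa(\pi)\le\lambda$. Initially $\hat V\ge V^\pi-H$, so Lemma~\ref{lem:prog} gives $\hat V\ge V^\pi-2^{-J}H\ge V^\pi-\eps/2$ at the end. In the last epoch $\Delta\le\eps$. Hence \eqref{eq:alpha}, \eqref{eq:a1} and \eqref{eq:a2} give
\[
|Z_T-P\hat V|\le\omega+\alpha H+4H\alpha^2\le\eps/8 .
\]
Together with $\hat V\le V^\star$, this proves the bounds on $\hat Q$.

An epoch takes $2T+1\le41\lambda$ rounds. During it, agent $k$ draws at most
\[
w_k(s)(n+T^2m)+1+T+Tm
\]
samples at $(s,a)$. We have $T^2m=O(\iota H^2)$ and $Tm=O(\iota H^2/\lambda)$. The last $\Delta$ exceeds $\eps/2$, so the values of $n$ sum to $O(\iota H^3/\eps^2+\iota JH^2)$. Summing over epochs and over $\SM_k\times\AM$ gives \eqref{eq:samples}.
\end{proof}

\section{Lower Bounds for Federated Control}\label{app:lower}

\subsection{Samples}
\begin{proof}[Proof of Theorem~\ref{thm:samples}]
We use self-loop instances as in \cite{azar}. Fix an absorbing state $z$ with reward $0$. At every other state, each action has reward $1$, moves to $z$ with probability $q=1/H$, and otherwise stays.

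For a pair $(s,a)$ with $s\ne z$, form an alternative by changing its $q$ to $q'=(1-\nu)q$, where $\nu=17\eps/H\le1/2$. Both instances have $p_{\max}\le1/H$. The change raises $Q^\star(s,a)$ by
\[
\frac1{1-\gamma+\gamma q'}-\frac1{1-\gamma+\gamma q}\ge\frac{\nu H}8>2\eps .
\]
One sample at $(s,a)$ has Kullback--Leibler divergence at most $(q-q')^2/(q'(1-q'))\le4\nu^2/H$ between the two instances. By the change-of-measure inequality \cite[Lemma 1]{kcg}, a test with both errors at most $\delta$ needs this divergence times the expected number of samples at $(s,a)$ to be at least $\ln(1/(2.4\delta))$. On the original instance, each such pair therefore receives $\Omega(H^3\eps^{-2}\ln(1/\delta))$ samples in expectation.

Given $U\subseteq\SM$, choose $z$ with $|U\setminus\{z\}|\ge|U|/2$. Only agents whose regions meet $U$ can sample there. With $C=c_0|\AM|H^3\eps^{-2}\ln(1/\delta)$ and $c_0$ small enough, we get
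\[
\sum_{k:\,\SM_k\cap U\ne\emptyset}b_k\ge C|U|\qquad\text{for all }U .
\]
By the max-flow min-cut theorem, each state can send one unit of flow to the agents covering it so that agent $k$ receives at most $b_k/C$. This flow is the required allocation.
\end{proof}

\subsection{Rounds}
This subsection proves Theorem~\ref{thm:rounds} by reduction from pointer chasing, which was applied to distributed random walks in \cite{walks}. Our MDPs check claims about the pointers at random locations, in the manner of algebraic interactive proofs \cite{lfkn}.

\paragraph{The reduction:} Alice and Bob hold maps $f_A,f_B:[K]\to[K]$. Let $z_0=1$ and $z_r=f_r(z_{r-1})$, where $f_r=f_A$ for odd $r$ and $f_r=f_B$ for even $r$. By \cite[Corollary 1.3]{myz}, computing the parity of $z_L$ with error at most $1/3$ in $L-1$ alternating messages, starting with Alice, takes $\Omega(K/L)$ bits.

We build MDPs with levels $0,\dots,L$. Alice owns the odd levels and Bob the even ones. The states and rewards are fixed, and the transitions at level $r\ge1$ depend only on $f_r$. Certain states at level $L$ represent claims about $z_L$, and the set of true claims determines $z_L$. We will ensure that
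\begin{equation}\label{eq:gap}
V^\star\ge\tfrac12H\rho^L\ \text{ at true claims},\qquad V^\star\le\tfrac18H\rho^L\ \text{ at false claims}.
\end{equation}
Since $\eps\le H\rho^L/8$, an $\eps$-accurate Q function at level $L$ then reveals $z_L$.

Alice and Bob can simulate an $R$-round protocol, including its server, with $R+1$ alternating messages. The $i$-th message contains the sender's uploads for rounds $i-1$ and $i$. One more message announces the parity. If $R\le L-3$ and uploads have at most $W$ bits, it follows that $L^2W=\Omega(K)$. It therefore suffices to achieve \eqref{eq:gap} with $L^2W/K$ below a universal constant.

\paragraph{Setting (a):} Take an integer $d$ and a field $\FB$ of size $q\in[8Ld,16Ld]$. Identify both the pointers and the actions with the $K=q^d$ polynomials of degree less than $d$. State $(r,x,y)$, for $x,y\in\FB$, claims that $z_r(x)=y$. Level $0$ is absorbing, with reward $1$ at true claims. All other rewards are $0$.

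At level $r\ge1$, call action $u$ admissible if $f_r(u)(x)=y$. An admissible action moves with probability $p$ to $(r-1,x',u(x'))$, where $x'$ is uniform. In all other cases the state is unchanged. Thus $V^\star(r,x,y)$ is $\rho$ times the largest mean of $V^\star(r-1,x',u(x'))$ over admissible $u$, and it is $0$ if there is no such $u$.

At a true claim, $u=z_{r-1}$ is admissible. At a false claim, every admissible $u$ differs from $z_{r-1}$ and so agrees with it at fewer than $d$ points. By induction, true claims have value $H\rho^r$ and false claims have value at most $H\rho^r\,rd/q$. This proves \eqref{eq:gap}. As $d\to\infty$ we have $|\SM|=(L+1)q^2=K^{o(1)}$, so $L^2W/K\to0$.

\paragraph{Setting (b), parameters:} We now store the maps in dense transition probabilities and use only two actions. Let $\nu$ be the largest integer with $192L\nu^22^\nu\le H$, and put
\[
M=2^\nu,\qquad G=12\nu L,\qquad\xi=16G/M,\qquad q=1+\lceil16(H\xi+G)\rceil .
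\]
Up to powers of $\log H$, the numbers $M$, $G$ and $q$ have orders $H/L$, $L$ and $L^2$. For large $H_0$ we thus have $\xi\le1/2$ and $q\le M$.

Let $\FB$ be the field of size $M$, and identify pointers with $\FB^3\cong\{0,1\}^{3\nu}$, so that $K=M^3$. Fix distinct directions $d_1,\dots,d_q$ of the form $(1,x,x^2)$. Any three are linearly independent. A \emph{line} will mean an affine line in one of these directions. If a line $\ell$ of direction $d_i$ misses a point $z$, then at most one of the planes $\ell+\FB d_j$, $j\ne i$, contains $z$.

Every map from $\{0,1\}^{n}$ to itself is a composition of $4n-3$ maps that each modify one coordinate \cite[Theorem 13]{insitu}. After padding with identities, each $f_r$ is therefore a composition of $12\nu$ maps of the form
\[
u\mapsto u+g(u)v,\qquad g:\FB^3\to\{0,1\},\quad v\in\FB^3 .
\]

\paragraph{Setting (b), the gadget:} For one such map we build a gadget with zero rewards. It has an entry state and an exit state for every line. Below, $b\in\{0,1\}$ and $i\ne j$.
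\begin{enumerate}
\item At entry $\ell$, the controller chooses $b$ and moves to $\mathsf{Line}(b,\ell+bv)$.
\item From $\mathsf{Line}(b,\ell)$, where $\ell$ has direction $d_i$, the process moves to $\mathsf{Plane}(b,i,j,\ell+\FB d_j)$ for a uniform $j\ne i$.
\item At $\mathsf{Plane}(b,i,j,E)$, the controller selects one of the $M$ lines $\ell\subset E$ of direction $d_i$ through a binary tree of depth $\nu$, and reaches $\mathsf{Row}(b,j,\ell)$.
\item From $\mathsf{Row}(b,j,\ell)$, the process moves to $\mathsf{Line}(b,\ell)$ with probability $\xi$. Otherwise it draws $u\in\ell$ uniformly. It moves to $\mathsf{Col}(b,i,u+\FB d_j)$ if $g(u)=b$, and returns to the plane state if not.
\item At $\mathsf{Col}(b,i,\ell)$, the controller either moves to exit $\ell$ or returns to the plane state.
\end{enumerate}
A row or column state determines its plane state, so these rules define an MDP. It has $O(q^2M^2)$ states.

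\begin{lem}[Values in a gadget]\label{lem:gadget}
Fix $z\in\FB^3$ and let $z'=z+g(z)v$. Scale the optimal values so that all exits have value at most $1$. Suppose exits through $z$ have value at least $\theta$, and the others have value at most $\zeta$, where $\zeta\ge H\xi/(q-1)$. Then all entries have value at most $1$, entries through $z'$ have value at least $\theta(1-\frac1{2G})$, and the other entries have value at most $\zeta+\frac1{q-1}+\frac1{16G}$.
\end{lem}

\begin{proof}
All values in the gadget are at most $1$ because its rewards vanish.

From an entry through $z'$, choose $b=g(z)$, always select the row through $z$, and exit exactly at a column through $z$. The process remains in planes through $z$. Each visit to a row leads to an exit with probability $(1-\xi)/M\ge1/(2M)$. The exit time $\tau$ thus satisfies
\[
\EB\tau\le2M(\nu+2)+2\le8M\nu\le H/(2G).
\]
The lower bound follows from $\gamma^\tau\ge1-\tau/H$.

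Let $x$ be the largest value of a plane state whose plane misses $z$. A line state whose line misses $z$ has value at most $x+1/(q-1)$. All rows and columns of a plane missing $z$ also miss $z$, so
\[
x\le\gamma\big(\max\{x,\zeta\}+\xi/(q-1)\big).
\]
If $x>\zeta$, this would give $x\le H\xi/(q-1)\le\zeta$. Hence $x\le\zeta$, and line states missing $z$ have value at most $\zeta_1=\zeta+1/(q-1)$.

Next, let $x'$ be the largest value of a plane state with $b\ne g(z)$. It also bounds the line states with this $b$. Suppose $x'>\zeta_1$. A row through $z$ cannot move to a column through $z$, since $g(z)\ne b$. Its value is therefore at most $\gamma x'<x'$. Some row missing $z$ must then have value at least $x'$. Such a row moves to a column through $z$ with probability at most $1/M$, so
\[
x'\le\xi\zeta_1+(1-\xi)x'+1/M .
\]
In all cases, $x'\le\zeta_1+1/(\xi M)=\zeta_1+1/(16G)$. An entry missing $z'$ leads to a line state that either misses $z$ or has $b\ne g(z)$, which completes the proof.
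\end{proof}

\paragraph{Setting (b), assembly:} Level $0$ has an absorbing state for each line, with reward $1$ if the line contains $z_0$ and reward $0$ otherwise. These states serve as its entries. Level $r\ge1$ chains the $12\nu$ gadgets of $f_r$, starting with the map applied last. The exits of one gadget are the entries of the next. A final exit has reward $0$, moves with probability $p$ to the first entry of level $r-1$ with the same line, and otherwise stays. Thus $p_{\max}=p$, and each change of level multiplies values by $\rho$.

Each first entry $\ell$ of level $L$ represents the claim $z_L\in\ell$. Apply Lemma~\ref{lem:gadget} to all $G$ gadgets, with scale $H\rho^r$ at level $r$, starting from $\theta=1$ and $\zeta=H\xi/(q-1)$. Since
\[
\Big(1-\frac1{2G}\Big)^G\ge\frac12,\qquad\frac{H\xi+G}{q-1}+\frac1{16}\le\frac18,
\]
we obtain \eqref{eq:gap}. Finally, $|\SM||\AM|=O(Gq^2M^2)$. Up to powers of $\log H$, the ratio $L^2W/K$ is at most $H^{1/10}L^8/H\le H^{-1/10}$, which is small enough for large $H_0$. This proves Theorem~\ref{thm:rounds}.\qed

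\end{document}
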